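# A Short Proof of Optimal Order Simple Regret for Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an element $f$ of a reproducing kernel Hilbert space (RKHS) is to be maximized from $N$ noisy evaluations. Vakili, Bouziani, Jalali, Bernacchia and Shiu showed that sampling where the Gaussian process (GP) posterior variance is largest gives $\tilde{\mathcal O}(\sqrt{\gamma_N/N})$ simple regret, where $\gamma_N$ is the maximal information gain. We give a short, self-contained proof of their theorem with the same constants, on continuous domains, for both sub-Gaussian and light-tailed noise. We append the noise to $f$ to form one vector $\theta$. The prediction error at $x$ is then $\langle\theta,Q\phi_x\rangle$ and the posterior standard deviation is $\|Q\phi_x\|$, where $\phi_x$ is the feature vector and $Q$ is an orthogonal projection. The confidence intervals, the decay of the variance and the passage to a continuous domain each follow in a few lines.

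## 1 Introduction

In the GP bandit problem, a learner queries an unknown function $f$ at $N$ points, receives noisy values, and recommends a point $\hat x_N^*$. Its *simple regret* is $\max f-f(\hat x_N^*)$. Maximum Variance Reduction (MVR) always queries a point of largest posterior variance, and finally recommends a maximizer of the posterior mean.

The main theorem of Vakili et al. (2021a, Theorem 3) bounds the simple regret of MVR by $\tilde{\mathcal O}(\sqrt{\gamma_N/N})$. Its proof treats the function and the noise separately. It expresses the posterior variance through a worst-case prediction error, proves a confidence interval for each noise model, and invokes a bound on cumulative variance. It then controls the RKHS norm of the random posterior mean through kernel ridge regression, so that $f$ and the posterior mean can each be discretized. We show that most of this work disappears when the function and the noise are kept together.

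### 1.1 Main Results

We first write the prediction error and the posterior standard deviation in terms of one orthogonal projection (Proposition 1). Three elementary facts then do the work.

- The error is an inner product with a fixed vector whose length is the posterior standard deviation. One Chernoff bound gives the confidence intervals for both noise models (Theorem 1).
- A Gram determinant is a product of squared distances, and MVR maximizes each distance in turn. This bounds the variance.
- A projection does not increase lengths. Hence the error is $\|\theta\|$-Lipschitz in the feature vector, and the posterior mean needs no analysis of its own.

We obtain the regret bound of Vakili et al. (2021a) for every $N$ and every confidence level, with their constants (Theorem 2). The complete proof is in Appendices B–D and quotes no result about GPs, kernel regression or bandits.

### 1.2 Literature Review

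Srinivas et al. (2010) and Chowdhury and Gopalan (2017) obtained bounds that give $\tilde{\mathcal O}(\gamma_N/\sqrt N)$ simple regret. Sharper confidence intervals are available when the queries do not depend on the noise (Valko et al., 2013; Lattimore and Szepesvári, 2020, Chapter 20). The plan of combining such intervals with MVR and a union bound over a discretization is that of Vakili et al. (2021a), and we keep it. Later versions of their argument are compared with ours in Appendix A.

Our tools are classical. Giving each observation an extra coordinate to absorb its error appears in the perceptron analysis of Freund and Schapire (1999). For GPs, it is related to viewing regression as interpolation with a regularized kernel (Kanagawa et al., 2018, Section 3.4). The product formula for the determinant appears in Srinivas et al. (2010, Lemma 5.3) and Zhdanov and Kalnishkan (2011, Lemma 3). Bounding a greedy residual through a product of residuals is standard in approximation theory (DeVore et al., 2013). Our contribution is to derive the entire regret theorem from the one projection.

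### 1.3 Organization

We fix the setting in §2. The projection and the confidence intervals appear in §3, and the regret bound in §4. A discussion follows in §5, and the proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $x^*$ maximize $f:\mathcal X\to\mathbb R$. A query $x_n$ returns $y_n=f(x_n)+\epsilon_n$. We write $X_n$, $Y_n$ and $E_n$ for the vectors of the first $n$ queries, observations and noise terms. The simple regret is $r_N=f(x^*)-f(\hat x_N^*)$.

### 2.1 Gaussian Processes

Fix $\lambda>0$ and a positive definite kernel $k$, with the usual normalization $k(x,x)\le1$. Let $k(x,X_n)=[k(x,x_i)]_{i\le n}$ and $G_n=[k(x_i,x_j)]_{i,j\le n}+\lambda^2I_n$. The posterior mean and variance are

$$
\mu_n(x)=k(x,X_n)^\top G_n^{-1}Y_n,\qquad
\sigma_n^2(x)=k(x,x)-k(x,X_n)^\top G_n^{-1}k(x,X_n), \tag{1}
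$$

with $\mu_0=0$ and $\sigma_0^2(x)=k(x,x)$.

### 2.2 RKHSs and Regularity Assumptions on $f$

Let $H_k$ be the RKHS of $k$, and let $\phi_x=k(\cdot,x)$. Thus $\langle g,\phi_x\rangle=g(x)$ for all $g\in H_k$.

**Assumption 1.** $f\in H_k$ and $\|f\|\le B$, where $B>0$.

### 2.3 Regularity Assumptions on Noise

**Assumption 2 (sub-Gaussian noise).** The $\epsilon_n$ are independent, and for some $R>0$ we have $\mathbb E e^{h\epsilon_n}\le e^{h^2R^2/2}$ for all $h\in\mathbb R$.

**Assumption 3 (light-tailed noise).** The $\epsilon_n$ are independent, and for some $\xi_0,h_0>0$ we have $\mathbb E e^{h\epsilon_n}\le e^{h^2\xi_0/2}$ for all $|h|\le h_0$.

We regard Assumption 2 as the case $\xi_0=R^2$, $h_0=\infty$ of Assumption 3. For $p\in(0,1)$, put

$$
\beta(p)=\frac1\lambda\sqrt{2\max\Big\{\xi_0,\frac{2\log(1/p)}{h_0^2}\Big\}\log\frac1p}. \tag{2}
$$

Under Assumption 2 this equals $\frac R\lambda\sqrt{2\log(1/p)}$.

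### 2.4 Maximal Information Gain

The maximal information gain and the corresponding rate are

$$
\gamma_N=\sup_{X_N\in\mathcal X^N}\frac12\log\det(\lambda^{-2}G_N),\qquad
s_N=\sqrt{\frac{2\gamma_N}{N\log(1+\lambda^{-2})}}. \tag{3}
$$

## 3 Confidence Intervals for Gaussian Process Models

We work in the orthogonal direct sum $H_k\oplus\mathbb R^N$, where $e_1,\dots,e_N$ is the standard basis of the second summand. Define

$$
a_i=\phi_{x_i}+\lambda e_i,\qquad
\omega=\frac1\lambda\sum_{i=1}^N\epsilon_ie_i,\qquad
\theta=f+\omega .
$$

Then $\langle\theta,\phi_x\rangle=f(x)$ and $\langle\theta,a_i\rangle=y_i$. Noisy observations of $f$ are therefore exact observations of $\theta$.

**Proposition 1.** *For $0\le n\le N$, let $Q_n$ be the orthogonal projection onto $\{a_1,\dots,a_n\}^\perp$. For all $x\in\mathcal X$,*

$$
f(x)-\mu_n(x)=\langle\theta,Q_n\phi_x\rangle,\qquad \sigma_n(x)=\|Q_n\phi_x\|. \tag{4}
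$$

The formulas (1) are just the solution of the normal equations for this projection. The proof is in Appendix B.

### 3.1 Confidence Intervals under Sub-Gaussian and Light-Tailed Noise

The next statement combines Theorems 1 and 2 of Vakili et al. (2021a).

**Theorem 1.** *Let Assumption 1 and either Assumption 2 or 3 hold, and let $X_n$ be independent of $E_n$. For fixed $x\in\mathcal X$ and $\delta\in(0,1)$, each of the two inequalities*

$$
\pm\big(f(x)-\mu_n(x)\big)\le(B+\beta(\delta))\,\sigma_n(x)
$$

*holds with probability at least $1-\delta$.*

The reason is that the component of $\theta$ in a fixed direction is unlikely to exceed $B+\beta(\delta)$. The proof is in Appendix C.

### 3.2 Comparison with the Existing Representations

Splitting $\|Q_n\phi_x\|^2$ between the two summands recovers the variance decomposition of Vakili et al. (2021a, Proposition 1). We never need to compute the two parts.

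The regularized kernel of Kanagawa et al. (2018) attaches an extra coordinate to every *location*, and represents $\sigma_n^2(x)+\lambda^2$ at unobserved points. Here extra coordinates are attached only to *observations*. Repeated queries are then allowed, and the test vectors $\phi_x$ keep their mutual distances. The latter property is what lets (4) handle a continuous domain.

## 4 Maximum Variance Reduction and Simple Regret

### 4.1 Maximum Variance Reduction Algorithm

**Algorithm 1 (MVR).**

1. For $n=1,\dots,N$, query $x_n\in\arg\max_{x\in\mathcal X}\sigma_{n-1}(x)$.
2. Return $\hat x_N^*\in\arg\max_{x\in\mathcal X}\mu_N(x)$.

As in Vakili et al. (2021a), the maxima are taken to be attained, and ties in step 1 are broken by any rule that does not use the observations. After conditioning on any randomness in that rule, $X_N$ is deterministic.

### 4.2 Regret Analysis

**Assumption 4.** There is a constant $C$ with the following property. For every $n\in\mathbb N$ and $b\ge B$, there is a set $\mathcal D\subset\mathcal X$ with $|\mathcal D|\le Cb^dn^{d/2}$ such that

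$$
g(x)-g([x])\le 1/\sqrt n\qquad\text{for all }x\in\mathcal X\text{ and all }g\in H_k\text{ with }\|g\|\le b,
$$

where $[x]$ is the point of $\mathcal D$ nearest to $x$.

**Theorem 2** (Vakili et al., 2021a, Theorem 3). *Let Assumptions 1 and 4 and either Assumption 2 or 3 hold. For all $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the simple regret of MVR satisfies*

$$
r_N\le s_N\left(2B+\beta\Big(\frac\delta3\Big)+\beta\bigg(\frac{\delta}{3C\big(B+\sqrt N\beta(\frac{2\delta}{3N})\big)^dN^{d/2}}\bigg)\right)+\frac2{\sqrt N}. \tag{5}
$$

The regret is at most the error at $x^*$ minus the error at $\hat x_N^*$. By (4), moving $\hat x_N^*$ to the discretization costs at most $\|\theta\|$ times the distance between the feature vectors. The proof is in Appendix D.

**Remark 1.** We have made explicit two conventions on which the original proof also relies. The normalization $k(x,x)\le1$ enters there through the cumulative variance lemma. The use of one set $\mathcal D$ for the whole ball enters through the union bound, and is how Vakili et al. (2022, Section 3.2) state the assumption. Appendix F shows that (5) is false without either convention.

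**Remark 2.** The original bound on $\|\mu_N\|$ uses $\log\frac1{2\delta'}$ in a two-sided tail estimate at level $\delta'$, where the Chernoff bound gives $\log\frac2{\delta'}$. Our proof confirms that (5) nevertheless holds as printed. It pays for one discretization error instead of two, which leaves enough room.

### 4.3 Optimal Order Simple Regret with SE and Matérn Kernels

Let $N_\varepsilon$ be the least $N$ such that $\mathbb E r_n\le\varepsilon$ for all $n\ge N$. Put $j=1$ under Assumption 2 and $j=2$ under Assumption 3.

**Corollary 1.** *In the setting of Theorem 2, suppose $\gamma_N=\mathcal O(N^a\log^qN)$ with $0\le a<1$ and $q\ge0$. Then, as $\varepsilon\to0$,*

$$
N_\varepsilon=\mathcal O\Big(\big(\varepsilon^{-2}\log^{q+j}(1/\varepsilon)\big)^{1/(1-a)}\Big).
$$

The proof is in Appendix E. Inserting the information gain rates used by Vakili et al. (2021a), taken from Srinivas et al. (2010) and Vakili et al. (2021b), gives their sample complexities.

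| Kernel | $(a,q)$ | $N_\varepsilon$ |
|---|---|---|
| Squared exponential (SE) | $(0,\ d+1)$ | $\mathcal O\big(\varepsilon^{-2}\log^{d+1+j}(1/\varepsilon)\big)$ |
| Matérn-$\nu$ | $\big(\frac d{2\nu+d},\ \frac{2\nu}{2\nu+d}\big)$ | $\mathcal O\big(\varepsilon^{-2-d/\nu}\log^{1+j(2\nu+d)/(2\nu)}(1/\varepsilon)\big)$ |

Up to logarithmic factors, these agree with the respective lower bounds $\Omega(\varepsilon^{-2}\log^{d/2}(1/\varepsilon))$ and $\Omega(\varepsilon^{-2-d/\nu})$ of Scarlett et al. (2017).

## 5 Discussion

In $H_k\oplus\mathbb R^N$, MVR is Gram–Schmidt orthogonalization with greedy pivoting, and its regret is controlled by finitely many fixed linear forms of the noise. The domain enters only through a finite net of the feature vectors.

The argument also gives $\sigma_N^2(x)\le\lambda^2(e^{2\gamma_N/N}-1)$; see (6). For $N\ge6\gamma_N$ this is $\mathcal O(\lambda^2\gamma_N/N)$, the dependence on $\lambda$ that Iwazaki and Takeno (2025, Lemma 3.1) obtain by a counting argument.

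Like the original proof, ours needs the queries to be independent of the noise. It does not apply to algorithms such as GP-UCB, for which $Q_N$ depends on $\theta$.

## Appendix A. Further Comparison with the Existing Proofs

The table shows what becomes of each step of the original proof. Numbers in the left column refer to Vakili et al. (2021a).

| Original step | Present proof |
|---|---|
| Worst-case error formula (Lemma 1, quoted) and matrix expansion (Proposition 1) | Normal equations |
| Two concentration arguments (Theorems 1 and 2) | One Chernoff bound |
| Averaging and the cumulative variance bound (Lemma 2, quoted) | The chain of inequalities (6) |
| Variational form of kernel ridge regression (Lemma 3, quoted) | Not needed |
| RKHS norm of the posterior mean (Lemma 4) | Not needed; only its bound on the individual noise terms remains |
| Discretization of both $f$ and $\mu_N$ | One use of Cauchy–Schwarz |

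Li and Scarlett (2022) quote the confidence interval and run their algorithm on a grid. For the algorithm on the whole domain they refer to Vakili et al. (2022), who again bound the norm of the posterior mean. Iwazaki and Takeno (2025, Theorem 5.1) treat noisy MVR on a finite domain.

The linear bandit calculation (Lattimore and Szepesvári, 2020, Chapter 20) gives the pointwise interval quickly once (1) is converted to operator form. The variance bound and the continuous domain then require separate arguments.

Closest to our discretization step is Teutsch et al. (2026, Theorem 3.2). They split the error into bias and noise, and control the variation of the noise weights using Hölder continuity of the kernel, with a bound for each noise class. In our proof the continuity estimate is just $\|Q_N\|\le1$.

## Appendix B. Proof of Proposition 1

The vectors $a_1,\dots,a_n$ have Gram matrix $G_n$, and $\langle a_i,\phi_x\rangle=k(x,x_i)$. The normal equations give

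$$
Q_n\phi_x=\phi_x-\sum_{i=1}^nw_ia_i,\qquad w=G_n^{-1}k(x,X_n).
$$

By (1), the inner product of this vector with $\theta$ is $f(x)-w^\top Y_n=f(x)-\mu_n(x)$. Its inner product with $\phi_x$, which equals $\|Q_n\phi_x\|^2$, is $k(x,x)-w^\top k(x,X_n)=\sigma_n^2(x)$. ∎

## Appendix C. Proof of Theorem 1

**Lemma 1.** *For fixed $v\in H_k\oplus\mathbb R^N$, $p\in(0,1)$ and $c\ge1$,*

$$
\Pr\big[\langle\omega,v\rangle>c\,\beta(p)\|v\|\big]\le p^{2c-1}.
$$

*Proof.* We may assume $\|v\|=1$, so that $v_i=\langle v,e_i\rangle$ satisfy $\sum_i v_i^2\le1$. Put $L=\log(1/p)$ and $h=\min\{h_0,\sqrt{2L/\xi_0}\}$. By (2), $h\lambda\beta(p)=2L$. Since $|hv_i|\le h_0$,

$$
\mathbb E e^{h\lambda\langle\omega,v\rangle}=\prod_{i=1}^N\mathbb E e^{hv_i\epsilon_i}\le e^{h^2\xi_0/2}\le e^L .
$$

Markov's inequality bounds the probability by $e^{L-2cL}$. ∎

To prove Theorem 1, take $N=n$, condition on $X_n$, and let $v=\pm Q_n\phi_x$. By (4), $\|v\|=\sigma_n(x)$ and

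$$
\pm(f(x)-\mu_n(x))=\langle f+\omega,v\rangle\le B\|v\|+\langle\omega,v\rangle .
$$

Apply Lemma 1 with $p=\delta$ and $c=1$. ∎

## Appendix D. Proof of Theorem 2

**Lemma 2.** *Under MVR, $\sigma_N(x)\le\sigma_{N-1}(x)\le s_N$ for all $x\in\mathcal X$.*

*Proof.* By (4), $\sigma_n(x)$ is the distance from $\phi_x$ to the span of $a_1,\dots,a_n$. It is therefore nonincreasing in $n$ and at most $1$. Put $t=\sigma_{N-1}^2(x)\in[0,1]$. The choice of $x_n$ gives $t\le\sigma_{n-1}^2(x)\le\sigma_{n-1}^2(x_n)$ for $n\le N$.

By Gram–Schmidt, $\det G_N=\prod_n\|Q_{n-1}a_n\|^2$. Since $e_n$ is orthogonal to $\phi_{x_n},a_1,\dots,a_{n-1}$, the $n$th factor is $\sigma_{n-1}^2(x_n)+\lambda^2$. Hence

$$
e^{2\gamma_N}\ge\prod_{n=1}^N\big(1+\lambda^{-2}\sigma_{n-1}^2(x_n)\big)\ge(1+\lambda^{-2}t)^N\ge(1+\lambda^{-2})^{tN}, \tag{6}
$$

where the last step is Bernoulli's inequality. Taking logarithms gives $t\le s_N^2$. ∎

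We now prove the theorem. If $N=1$, Lemma 2 gives $|f(x)|\le B\sigma_0(x)\le Bs_1$ for all $x$, so $r_1\le2Bs_1$ and (5) holds. Let $N\ge2$, and put

$$
p=\frac{2\delta}{3N},\qquad b=B+\sqrt N\beta(p),\qquad M=Cb^dN^{d/2}.
$$

Take $\mathcal D$ from Assumption 4 with this $b$ and $n=N$. It is deterministic, and $|\mathcal D|\le M$. Taking the supremum over $g$ in that assumption gives $\|\phi_x-\phi_{[x]}\|\le1/(b\sqrt N)$ for all $x$.

Write $\Delta=f-\mu_N$ and $z=[\hat x_N^*]$. Using $\mu_N(\hat x_N^*)\ge\mu_N(x^*)$, then (4), and then $\|Q_N\|\le1$,

$$
\begin{aligned}
r_N\le\Delta(x^*)-\Delta(\hat x_N^*)
&=\Delta(x^*)-\Delta(z)+\langle\theta,Q_N(\phi_z-\phi_{\hat x_N^*})\rangle\\
&\le\Delta(x^*)+\max_{x\in\mathcal D}\big(-\Delta(x)\big)+\frac{\|\theta\|}{b\sqrt N}.
\end{aligned}\tag{7}
$$

Each of the following statements fails with probability at most $\delta/3$.

1. $\Delta(x^*)\le(B+\beta(\delta/3))s_N$. This follows from Theorem 1 and Lemma 2.
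2. $-\Delta(x)\le(B+\beta(\delta/(3M)))s_N$ for all $x\in\mathcal D$. This follows in the same way, with a union bound.
3. $|\langle\omega,e_i\rangle|\le2\beta(p)$ for all $i\le N$. By Lemma 1 with $v=\pm e_i$ and $c=2$, the failure probability is at most $2Np^3=16\delta^3/(27N^2)\le\delta/3$.

With probability at least $1-\delta$, all three hold. The third gives $\|\theta\|\le B+2\sqrt N\beta(p)\le2b$. Substituting in (7) yields (5). ∎

## Appendix E. Proof of Corollary 1

Since $|f|\le B$, we always have $r_N\le2B$. For $N\ge2$, take $\delta=N^{-1/2}$ in (5). Every value of $\beta$ there is $\mathcal O(\log^{j/2}N)$, and the failure event contributes at most $2B/\sqrt N$ to the expectation. Thus

$$
\mathbb E r_N=\mathcal O\big(N^{-(1-a)/2}\log^{(q+j)/2}N\big).
$$

This upper bound is eventually decreasing in $N$. For small $\varepsilon$, it is at most $\varepsilon$ once $N^{1-a}$ exceeds a sufficiently large constant times $\varepsilon^{-2}\log^{q+j}(1/\varepsilon)$. ∎

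## Appendix F. Supplemental Material on the Assumptions

The two examples below justify Remark 1 and play no part in the proof. In both, the noise is standard Gaussian, $B=R=\lambda=1$ and $\delta=1/2$.

**The kernel must be normalized.** Let $\mathcal X=[0,\pi]$, $k(x,x')=\kappa^2\cos(x-x')$ and $f(x)=\kappa\sin x$, so that $\|f\|=1$. Functions of norm at most $b$ are $\kappa b$-Lipschitz, so Assumption 4 holds with $C=\mathcal O(\kappa)$ as $\kappa\to\infty$.

For $N=1$, MVR may choose $x_1=0$. Then $\mu_1$ is almost surely a nonzero multiple of $\cos x$, so $\hat x_1^*\in\{0,\pi\}$ and $r_1=\kappa$. The right side of (5) is only $\mathcal O(\log\kappa)$.

**The discretization must serve the whole ball.** If $\mathcal D$ could depend on $g$, a single maximizer of $g$ would suffice. Every continuous kernel would then satisfy Assumption 4 with $C=1$.

Let $m\ge2$, and let $\psi$ be a continuous map from $[0,1]$ onto the unit sphere of $\mathbb R^{m^2}$. Take $k(x,x')=\psi(x)^\top\psi(x')$ and $f=u^\top\psi$, where $u$ is the first coordinate vector. Here

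$$
\sigma_n^2(x)=\psi(x)^\top\Big(I+\sum_{i\le n}\psi(x_i)\psi(x_i)^\top\Big)^{-1}\psi(x),
$$

so MVR may cycle through the coordinate vectors. With $N=m^3$, it visits each of them $m$ times. Then $\psi(\hat x_N^*)$ is the direction of $\sqrt m\,u+Z$, where $Z$ is standard Gaussian in $\mathbb R^{m^2}$. Since $\|Z\|/m\to1$ in probability as $m\to\infty$, we get $r_N\to1$ in probability.

On the other hand, the kernel matrix has rank at most $m^2$ and trace $N$. The arithmetic–geometric mean inequality gives $2\gamma_N\le m^2\log(1+m)$. The right side of (5), with $C=d=1$, is therefore $\mathcal O(m^{-1/2}\log m)$, which tends to zero.
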